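# One Non-Linear Cell Suffices: xLSTM Robustly Recognises Every Regular Language

Claude

*Autonomous unpublished manuscript*

## Abstract

Dankowiakowski and Ronca proved that cascades of xLSTM cells robustly recognise every star-free language, using a number of cells that depends on the language. They also proved that cascades of robust linear recurrences cannot store a bit. We show that *every regular language* is robustly recognised by one scalar linear recurrence followed by *one* scalar sLSTM cell. The recurrent state has dimension four for every language, the input is read in real time, and the system tolerates a fixed amount of adversarial error at every step. In particular, two sLSTM cells suffice. The result is optimal in two respects: robust systems of this kind recognise only regular languages, and without the non-linear cell they recognise only definite languages. The proof makes a single cell sustain arbitrarily many stable cycles under a constant input, and reprograms the cell from a sliding window over the input.

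## 1 Introduction

A Recurrent Neural Network (RNN) carries information through a sequence by repeatedly updating a state. Each update incurs numerical error, so a network that is to work on inputs of every length must keep its errors from accumulating. This requirement separates State Space Models (SSMs) such as Mamba [Gu and Dao, 2023], whose recurrence is linear, from xLSTM [Beck et al., 2024], whose sLSTM cells have a non-linear recurrence.

Dankowiakowski and Ronca [2025] made the separation precise in their Metric Automata Theory. Their Theorem 4 says that no cascade of robust linear recurrences implements a flip-flop. Their Theorem 5 says that cascades of scalar sLSTM cells robustly recognise all star-free languages. The construction spends a cell on each flip-flop of a Krohn–Rhodes decomposition, and further cells on delays.

This leaves open how far sLSTM cascades go beyond the star-free languages, and how much non-linear recurrence they need. Classical stable encodings of automata [Omlin and Giles, 1996] answer neither question, since they use a growing number of mutually connected neurons. In a cascade, every feedback loop lies inside one cell, which has three state variables and a fixed update formula.

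We answer both questions. Theorem 3 shows that *every finite automaton is implemented, strongly robustly, by a scalar linear recurrence followed by a single sLSTM cell*. The definitions are those of Dankowiakowski and Ronca. The class of languages grows from star-free to regular, and the number of non-linear cells drops to one. Neither can be improved.

The linear recurrence only stores a window of recent letters, so all long-term memory resides in the cell. We first show that a sequence of inputs can apply any transformation to a finite set of values stored in the cell. This is not enough on long periodic inputs, where a window cannot tell how much time has passed. We therefore show that the cell can also keep time by itself, without losing the stored value. A marker rule from symbolic dynamics switches between the two modes.

## 2 Preliminaries

We recall the setting of Dankowiakowski and Ronca [2025].

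**Dynamical systems.** *Dynamics* are a triple $\langle X,U,f\rangle$, with $X,U$ subsets of Euclidean spaces and $f:X\times U\to X$ continuous. A *system* adds an initial state and a continuous output function of the updated state and current input. It *implements* $F:\Sigma^+\to\Gamma$ if, for some encoding of letters as inputs and some continuous decoding of outputs, its last output on each word $w$ decodes to $F(w)$. It *recognises* a language if it implements its indicator function.

**Regular and definite functions.** A function is *regular* if $F(w_{[1..t]})=\omega(\delta(q_0,w_{[1..t]}),w_t)$ for a finite automaton with transition function $\delta$, initial state $q_0$ and output function $\omega$. It is *definite* if, for some $W$, its value on words of length at least $W$ depends only on their last $W$ letters.

**Finiteness and robustness.** A set is *$\eta$-finite* if it is a finite union of compact path-connected sets. Its path components are called *components*. Dynamics are $\eta$-finite if $X$ and $U$ are. They are *robust* if, for some $\epsilon>0$, the closed ambient $\epsilon$-ball around $f(x,u)$ lies in $X$ for all $x\in X$ and $u\in U$. They are *strongly robust* if, in addition, each component of $X$ and of $U$ contains an ambient ball. By continuity, $f$ acts on components, which gives a finite *canonical semiautomaton*.

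**Cascades.** In a cascade $D_1\rightsquigarrow D_2$, the dynamics $D_1$ are updated first. A continuous *connection function* of the input and the new state of $D_1$ then supplies the input of $D_2$. The state space is the full product $X_1\times X_2$. Longer cascades are defined likewise. A cascade of strongly robust $\eta$-finite dynamics is again strongly robust and $\eta$-finite.

**Architectures.** *Linear Recurrent Dynamics* (LRDs) have $f(x,u)=A(u)x+B(u)$. An *sLSTM cell* has state $(c,n,h)\in\mathbb R^3$ with $n>0$, input $(u_f,u_i,u_z,u_o)\in\mathbb R^4$, and update

$$
\begin{aligned}
c'&=\psi(r_fh+u_f)\,c+e^{r_ih+u_i}\tanh(r_zh+u_z),\\
n'&=\psi(r_fh+u_f)\,n+e^{r_ih+u_i},\\
h'&=\sigma(r_oh+u_o)\,c'/n'.
\end{aligned}
$$

Here $\sigma$ is the logistic sigmoid and $r_f,r_i,r_z,r_o$ are the *recurrent weights*. The function $\psi$ is $\sigma$ or $\exp$, and our results hold for either choice.

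**Known results.** We use three results of Dankowiakowski and Ronca [2025], only to draw consequences from our main theorem.

- **Fact 1** (their Theorem 1). An $\eta$-finite system implements only regular functions.
- **Fact 2** (their Theorem 2). A strongly robust $\eta$-finite system has a floating-point implementation at sufficiently high finite precision.
- **Fact 3** (their Lemmas 44 and 45). In a cascade of robust $\eta$-finite LRDs, any two runs on the same infinite input occupy the same component at all sufficiently late times.

## 3 The Limit Cell

We describe an sLSTM cell in the coordinates $m=c/n$ and $\ell=\beta^{-1}\log n$, where $\beta$ is a large weight. As $\beta\to\infty$, the update of $\ell$ becomes a maximum, and $m$ is either kept or overwritten.

**Definition 1.** A *ramp* is a function $g(y)=\sigma(r(y-\tfrac12)+\mu)$ with $r>4$. It is *admissible* if its iterates satisfy $(g^t)'(y)\le\frac12$ for all $t\ge1$ and $y\in[-2,0]$. We put $\theta=g(-1)/2$.

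**Definition 2.** An *instruction* $\iota=[s,v,z,o]$, with *decay* $s\ge0$, acts on a state $(m,\ell,h)$ of the *limit cell* according to the *gap* $\ell-s-h-v$:

$$
F_\iota(m,\ell,h)=
\begin{cases}
(m,\ \ell-s,\ o\,m)&\text{if the gap is positive (a hold)},\\
(z,\ h+v,\ o\,z)&\text{otherwise (a write)}.
\end{cases}
$$

There are two kinds of instruction.

- In a *hard instruction*, $v\in\mathbb R$, $z\in\{-1,1\}$ and $o\in\{0,1\}$ are constants.
- The *clock instruction* $H_s$ has $s>0$, $v=0$ and $o=g(-h)$. It has $z=1$ if $h<\theta$, and $z=-1$ otherwise.

A *rest state* is a state $\rho(\ell)=(-1,\ell,0)$. The *$\nu$-shift* of a word of instructions adds $\nu$ to each decay. A word *sends* a set $A$ to a set $B$ if its $\nu$-shift maps $A$ into $B$ for all sufficiently small $\nu\ge0$.

### 3.1 Programming the Limit Cell

The limit cell can store one of $k$ values, transform it arbitrarily, and count modulo $N$ while storing it.

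**Theorem 1** (Programming). *Let $|Q|=k$ and $N\ge1$. There are an admissible ramp, a clock instruction $H$, non-empty sets $C_q$ of rest states for $q\in Q$, and positive integers $t_0,L'$ with the following properties.*

- **(P1)** *For every $\varphi:Q\to Q$ and $G\ge2k+1$, some word of $G$ hard instructions sends each $C_q$ to $C_{\varphi(q)}$.*
- **(P2)** *For every $\varphi:Q\times\mathbb Z_N\to Q$, there is a word $\pi$ of $L'$ hard instructions such that $H^t\pi$ sends $C_q$ to $C_{\varphi(q,\,t\bmod N)}$ for all $q$ and all $t\ge t_0$. The bound on the shift is independent of $t$.*
- **(P3)** *For $q\ne q'$, some hard instruction sends one of $C_q,C_{q'}$ to $\{m=1\}$ and the other to $\{m=-1\}$.*

The main difficulty is (P2). Under the clock instruction, $\ell$ falls linearly until it meets $h$, which is moving along the ramp. The magnitude of $h$ is then copied into $\ell$, and a new round begins. We tune the ramp so that a round that is one step longer raises the copied value just enough to make the next round one step longer too. Many round lengths then sustain themselves. The length of the round stores $q$, and the position within the round stores the time. The proof is in Appendices A and B.

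### 3.2 Robust Realisation

The limit cell is discontinuous. Moreover, robustness concerns all instruction words, including those that are not meaningful programs. A generic shift resolves both issues.

**Theorem 2** (Robust realisation). *Fix an admissible ramp, a rest state $\mathbf x_0$, and a finite set $\mathcal I$ consisting of hard instructions and one clock instruction. For all but countably many $\nu>0$, the following holds after shifting every instruction by $\nu$.*

*There is a strongly robust $\eta$-finite sLSTM cell, with an initial state and an input $u_\iota$ for each $\iota\in\mathcal I$, that has this property. If $\pi,\pi'\in\mathcal I^*$ drive the cell into the same component, then for every $\chi\in\mathcal I^*$ the limit cell started at $\mathbf x_0$ has the same value of $m$ after $\pi\chi$ as after $\pi'\chi$.*

The proof is in Appendix C. The recurrent weights are $(r_f,r_i,r_z,r_o)=(0,\beta,-\beta,-r)$ for a finite $\beta$.

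## 4 Expressivity Results for xLSTM and SSMs

### 4.1 All Regular Languages with One Cell

**Theorem 3** (One cell suffices). *Every regular function is implemented by a system with dynamics $D_1\rightsquigarrow D_2$, where*

- *$D_1$ is a scalar linear recurrence $x'=ax+u$ with a constant $a\in(0,1)$,*
- *$D_2$ is a single sLSTM cell,*
- *both are $\eta$-finite and strongly robust, and*
- *the connection and output functions are ReLU networks with one hidden layer.*

The proof, in Appendix D, cuts the input into blocks by a rule that inspects a bounded window. Each block is long enough for a program of type (P1). Very long blocks are periodic after a short prefix, and they are handled by (P2). It matters that the length $2k+1$ in (P1) is independent of $N$, because $N$ is chosen in terms of this length.

The linear recurrence can itself be carried out by an sLSTM cell.

**Corollary 4** (xLSTM does exactly the regular languages robustly). *A language is recognised by a strongly robust $\eta$-finite cascade of sLSTM cells if and only if it is regular. Two cells always suffice, also in floating-point arithmetic of sufficient precision.*

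### 4.2 Optimality

The non-linear cell cannot be replaced by any number of robust linear recurrences. The following is a short consequence of Fact 3.

**Proposition 5.** *Cascades of robust $\eta$-finite LRDs implement exactly the definite functions.*

Thus robust $\eta$-finite cascades of LRDs and sLSTM cells have just two levels of expressivity when graded by the number of sLSTM cells. With no cell they implement the definite functions. With one or more they implement the regular functions.

## 5 Limitations

**Size and precision.** Only the recurrent part has constant size. The weights, the precision and the two feed-forward networks depend on the automaton, though not on the input length. Our construction makes them very large, and we make no claim about learnability.

**Access to the state.** As in Metric Automata Theory, connection and output functions may read the whole state, including $c$ and $n$.

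## 6 Related Work

The closest result is Theorem 5 of Dankowiakowski and Ronca [2025], which Corollary 4 strengthens. Knorozova and Ronca [2024] observed that neural cascades would reach all regular languages given neurons for the finite simple groups, and they supplied a neuron for the group of order two. Nowak et al. [2026] develop a general account of layered RNNs through wreath products. Our proof uses no algebraic decomposition.

Networks with mutually connected neurons have long been known to simulate all automata [Horne and Hush, 1993, Omlin and Giles, 1996], and recent non-linear architectures inherit this ability [Mishra et al., 2026]. Their state dimension grows with the automaton. Siegelmann and Sontag [1995] obtain universal networks of fixed size, but use unbounded precision and offline computation. A single real state suffices trivially if an arbitrary feed-forward network is placed inside the feedback loop, which our model does not allow.

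On the negative side, regularity of noise-tolerant bounded systems goes back to Casey [1996] and Maass and Orponen [1998]. Chung et al. [2026] show that affine recurrences which preserve their state representations cannot correct errors between them. Shakerinava et al. [2026] show that the groups tracked by finite-precision diagonal SSMs are the solvable ones.

Several of our tools are borrowed. Large-weight limits are used by Merrill [2019], and the maximum in Definition 2 has the form of the stabiliser of Beck et al. [2024]. Refreshing a stored value against a ramp is a device from analogue memory circuits [Hochet et al., 1991]. Slow passage near a tangency [Pomeau and Manneville, 1980] and bounded distortion [de Melo and van Strien, 1993] are standard in one-dimensional dynamics. Lemma 10 is a version of the marker lemma of Krieger [1982]. Lemma 11 uses a Cantor encoding, as in Siegelmann and Sontag [1995].

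## 7 Future Work

We do not know whether one sLSTM cell suffices when its input depends on the current letter alone. It would also be useful to determine the least precision that a bounded number of cells needs for a $k$-state automaton.

## 8 Conclusions

Robust xLSTM cascades recognise exactly the regular languages. A single non-linear cell accounts for the whole difference between them and robust linear recurrences.

## References

M. Beck et al. xLSTM: Extended long short-term memory. *NeurIPS*, 2024.

M. Casey. The dynamics of discrete-time computation, with application to recurrent neural networks and finite state machine extraction. *Neural Computation*, 8, 1996.

J. Chung, H. Choi, and S. J. Kim. Rethinking state tracking in recurrent models through error control dynamics. arXiv:2605.07755, 2026.

A. Dankowiakowski and A. Ronca. Metric Automata Theory: A unifying theory of RNNs. 2025.

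W. de Melo and S. van Strien. *One-Dimensional Dynamics*. Springer, 1993.

A. Gu and T. Dao. Mamba: Linear-time sequence modeling with selective state spaces. arXiv:2312.00752, 2023.

B. Hochet, V. Peiris, S. Abdo, and M. Declercq. Implementation of a learning Kohonen neuron based on a new multilevel storage technique. *IEEE Journal of Solid-State Circuits*, 26, 1991.

B. G. Horne and D. R. Hush. Bounds on the complexity of recurrent neural network implementations of finite state machines. *NIPS*, 1993.

N. A. Knorozova and A. Ronca. On the expressivity of recurrent neural cascades. *AAAI*, 2024.

W. Krieger. On the subsystems of topological Markov chains. *Ergodic Theory and Dynamical Systems*, 2, 1982.

M. Leshno, V. Lin, A. Pinkus, and S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks*, 6, 1993.

W. Maass and P. Orponen. On the effect of analog noise in discrete-time analog computations. *Neural Computation*, 10, 1998.

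W. Merrill. Sequential neural networks as automata. arXiv:1906.01615, 2019.

M. Mishra, S. Tan, I. Stoica, J. E. Gonzalez, and T. Dao. M²RNN: Non-linear RNNs with matrix-valued states for scalable language modeling. arXiv:2603.14360, 2026.

F. Nowak, R. Cotterell, and R. Boumasmoud. An algebraic view of the expressivity of recurrent language models. *ICML*, 2026.

C. W. Omlin and C. L. Giles. Constructing deterministic finite-state automata in recurrent neural networks. *Journal of the ACM*, 43, 1996.

Y. Pomeau and P. Manneville. Intermittent transition to turbulence in dissipative dynamical systems. *Communications in Mathematical Physics*, 74, 1980.

M. Shakerinava, B. Khavari, S. Ravanbakhsh, and S. Chandar. The expressive limits of diagonal SSMs for state-tracking. arXiv:2603.01959, 2026.

H. T. Siegelmann and E. D. Sontag. On the computational power of neural nets. *Journal of Computer and System Sciences*, 50, 1995.

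# Appendices

**Appendix A** analyses the clock instruction. **Appendix B** proves Theorem 1. **Appendix C** proves Theorem 2. **Appendix D** proves the results of Section 4.

## A The Clock Instruction

Write $d(y)=g(y)-y$, with a subscript $\mu$ when needed. A ramp is increasing, takes values in $(0,1)$, satisfies $g'=rg(1-g)$, and is convex where $g\le\frac12$. The orbit of any $y\le0$ is strictly increasing.

### A.1 Admissible Ramps

**Lemma 6.** *There are $r>4$, $\mu_0>0$ and $y^*\in(0,\frac12)$ such that:*

1. *$d_{\mu_0}\ge0$ on $(-\infty,\frac12]$, with equality only at $y^*$, and $g_{\mu_0}'(y^*)=1$;*
2. *$g_\mu$ is admissible for all $\mu$ near $\mu_0$.*

*Moreover, every ramp satisfies, with $I=[-2,g(-2)]$,*

$$
(g^t)'(y)\le e^{3r}\,|g^t(I)|\qquad\text{for } y\in I,\ t\ge0. \tag{1}
$$

*Proof.* The intervals $g^j(I)$ have disjoint interiors and lie in $[-2,1]$. Also $|(\log g')'|=r|1-2g|\le r$. By the chain rule, $\log(g^t)'$ varies by at most $3r$ on $I$. The mean value theorem and $|I|\ge1$ give (1).

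Next we show that $g$ is admissible whenever $(r,\mu)$ is close to $(4,0)$. Let $y\in[-2,0]$ and $t\ge1$. If $g'(g^j(y))\le1$ for all $j<t$, then $(g^t)'(y)\le g'(y)\le g'(0)$. This bound tends to $4\sigma(2)\sigma(-2)<0.43$ as $(r,\mu)\to(4,0)$.

Otherwise, let $j<t$ be the last index at which $p=g^j(y)$ has $g'(p)>1$. The set $\{g'>1\}$ shrinks to the point $\frac12$, which the limiting map fixes. Since $g^j(I)\subseteq[g^{-1}(p),g(p)]$, inequality (1) gives

$$
(g^t)'(y)\le\tfrac r4\,(g^j)'(y)\le\tfrac r4\,e^{3r}\big(g(p)-g^{-1}(p)\big)\longrightarrow0,
$$

uniformly in $y$ and $t$.

Finally, $d>0$ on $(-\infty,0]$. On $(0,\frac12]$, the sign of $d_\mu(y)$ is that of $\mu-\Psi(y)$, where $\Psi(y)=\log\frac y{1-y}-r(y-\frac12)$. On this interval $\Psi$ has a unique maximum, at the root $y^*<\frac12$ of $ry(1-y)=1$. Then $\mu_0=\Psi(y^*)>0$ satisfies item 1. As $r\downarrow4$ we have $\mu_0\to0$, so any $r$ close enough to $4$ satisfies item 2. ∎

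### A.2 Rounds

Fix an admissible ramp and $s>0$. A *peak of height $x$* is a state $(1,\ell,x)$ with $\ell\le0$ and $\theta<x\le1$.

Apply $H_s$ repeatedly to such a peak. The first step is a write. As long as the following steps are holds, the state after $t$ steps is $(-1,\ x-(t-1)s,\ -g^t(-x))$, and the next gap is

$$
E_t(x)=x+g^t(-x)-ts.
$$

Let $\tau(x)$ be the least $t\ge1$ with $E_t(x)\le0$. After a *round* of $\tau(x)+1$ steps, the state is a peak of height

$$
R(x)=g^{\tau(x)+1}(-x).
$$

For $P\ge1$, the map $x\mapsto g^P(-x)$ is a contraction of $[0,1]$. Let $x_P$ be its fixed point.

**Lemma 7.** *From any peak, the length of the rounds is eventually a constant $P$. The values of $h$ approach the periodic sequence*

$$
x_P,\ -g(-x_P),\ \dots,\ -g^{P-1}(-x_P). \tag{2}
$$

*Proof.* By admissibility, each $E_t$ is increasing, so $\tau$ is non-decreasing. If $\tau(x)<\tau(x')$, then $R(x)<R(x')$, because $-x<0<g^j(-x')$ for $j\ge1$. Hence

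$$
\tau(x)<\tau(x')\ \Longrightarrow\ \tau(R(x))\le\tau(R(x')).
$$

Put $t_i=\tau(R^i(x))$. If $t_i<t_{i+1}$, induction with this implication gives $t_j\ge t_{i+1}$ for all $j>i$. Symmetrically, if $t_i>t_{i+1}$, then $t_j\le t_{i+1}$ for all $j>i$. So the sequence never returns to a value it has left. It is bounded by $2/s+1$, and is therefore eventually equal to a constant $P-1$. The heights then converge to $x_P$. ∎

### A.3 Many Coexisting Cycles

**Lemma 8.** *Let $|Q|=k$ and $N\ge1$. There are an admissible ramp, numbers $s>\kappa>0$, and for each $q\in Q$ a number $\lambda_q\in(0,\frac12)$ and a positive multiple $P_q$ of $N$, such that:*

1. *the value $h_{q,t}$ of $h$ after applying $H_{s'}^t$ to $\rho(\ell)$ is the same for all $\ell,s'$ with $|\ell-\lambda_q|\le\kappa$ and $|s'-s|\le\kappa$;*
2. *$h_{q,t}-a_{q,\,t\bmod P_q}\to0$ as $t\to\infty$, where the numbers $a_{q,j}$, for $q\in Q$ and $j\in\mathbb Z_{P_q}$, are pairwise distinct and lie in $(-\frac12,\frac12)$.*

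*Proof.* Take $r,\mu_0,y^*$ from Lemma 6, and write $y_t=g_\mu^t(-y^*)$.

*Step 1: the ramp.* For $\mu=\mu_0$, the orbit $(y_t)$ stays below $y^*$, so $\sum_td(y_t)<\infty$. Hence $Td(y_T)<y^*$ for infinitely many $T$.

Take such a $T$, and increase $\mu$ until $y_T=\frac12$. At that point $Td(y_T)\ge Td_{\mu_0}(\frac12)>y^*$, provided $T$ is large. By continuity, some $\mu=\mu(T)>\mu_0$ has $y_T<\frac12$ and

$$
\Delta:=d(y_T)=y^*/T.
$$

We use this $\mu$, and let $T\to\infty$ along these values. From $0\le d_{\mu_0}(y_T)\le d_\mu(y_T)=\Delta$ we get $y_T\to y^*$, and then $\mu\to\mu_0$. In particular, the ramp is admissible for large $T$.

*Step 2: asymptotics.* For each fixed $j\in\mathbb Z$ we have $y_{T+j}\to y^*$. Since $g'_{\mu_0}(y^*)=1$, the mean value theorem gives $y_{T+j}=y_T+j\Delta+o(\Delta)$.

For $t\ge1$ we have $g^t(I)\subseteq[y_{t-1},y_{t+1}]$. So (1) gives $(g^{T+j})'=O(\Delta)$ on $[-2,0]$. If $x=y_T+\xi\Delta$ with $\xi$ bounded, then $x-y^*\to0$. Thus, uniformly in $\xi$,

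$$
g^{T+j}(-x)=y_T+j\Delta+o(\Delta). \tag{3}
$$

Since $y_0<0<y_1$, we have $y_T<g^T(0)<y_{T+1}$. Pass to a subsequence on which $(g^T(0)-y_T)/\Delta$ has a limit $\phi$. The mean value theorem again gives

$$
g^{T+j}(0)=y_T+(j+\phi)\Delta+o(\Delta). \tag{4}
$$

Choose $\gamma\in(1,2)$ with $\gamma-\phi\notin\mathbb Z$, and set

$$
s=(2y_T+\gamma\Delta)/T=2\Delta+o(\Delta).
$$

By (3), for $x=y_T+\xi\Delta$,

$$
E_{T+j}(x)=(\xi-j-\gamma)\Delta+o(\Delta). \tag{5}
$$

*Step 3: excluding early writes.* Consider a sequence $e_t=a+g^t(b)-ts$ with $b\le0$, and an index $t_1$ with $g^{t_1}(b)=y_T+O(\Delta)$. Its increments are $e_{t+1}-e_t=d(g^t(b))-s$. At $t_1-1$ and at $t_1$ they equal $-\Delta+o(\Delta)$.

For $t\le t_1$, the points $g^t(b)$ increase and lie in the region where $d$ is convex. So once an increment is negative, all later increments up to $t_1$ are negative. Consequently, on any subinterval of $[0..t_1]$, the minimum of $e_t$ is attained at an endpoint.

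*Step 4: invariant intervals.* Fix $j\in[1..kN]$. The open interval $(j-1+\gamma,\ j+\gamma)$ contains $j+1$. It also contains $i+\phi$ for some integer $i$. Choose a compact subinterval $\Xi_j$, independent of $T$, with both numbers in its interior. Put $K_j=y_T+\Delta\,\Xi_j$.

For large $T$ and all $x\in K_j$, equation (5) gives $E_{T+j-1}(x)>0>E_{T+j}(x)$. Also $E_1(x)>x-s>0$. By Step 3, all of $E_1(x),\dots,E_{T+j-1}(x)$ are positive, so $\tau(x)=T+j$. By (3),

$$
R(x)=y_T+(j+1)\Delta+o(\Delta)\in K_j.
$$

Thus, from a peak with height in $K_j$, every round has length $T+j+1$.

*Step 5: entry from a rest state.* After $t$ holds from $\rho(\lambda)$, the state is $(-1,\lambda-ts,-g^t(0))$. The next gap is $e_t=\lambda-s+g^t(0)-ts$.

Put $t_1=T+i-1$, and choose $\lambda$ so that $e_{t_1}=-\Delta/2$. Then $\lambda\to y^*$, so $\lambda\in(0,\frac12)$ and $e_0>0$ for large $T$. Also $e_{t_1-1}=\Delta/2+o(\Delta)>0$. By Step 3, the first write occurs at step $t_1+1$. It produces a peak of height $g^{T+i}(0)$, which lies in $K_j$ by (4).

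*Step 6: conclusion.* Fix $T$ large enough for all $j\in[1..kN]$, and so that every $K_j\subset(\theta,\frac12)$. Exactly $k$ of the lengths $T+j+1$ are multiples of $N$. Name them $P_q$, and let $\lambda_q$ be the corresponding entry values.

Every hold and write in Steps 4 and 5 follows from finitely many strict inequalities, valid on compact sets. These persist when $\lambda_q$ and $s$ are changed by at most some $\kappa>0$. The values of $h$ depend only on the sequence of holds and writes, which proves item 1.

By Lemma 7, these values approach the cycle (2) with $P=P_q$, where $x_P$ lies in the corresponding $K_j$. All its entries have absolute value at most $x_P<\frac12$. The positive entries of different cycles differ, because $\tau(x_P)=P-1$. For the negative entries, suppose $g^t(-x_P)=g^{t'}(-x_{P'})$ with $t\le t'$. Then $-x_P=g^{t'-t}(-x_{P'})$. Since $g>0$, this forces $t=t'$, and hence $P=P'$. This proves item 2. ∎

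## B Programs and Proof of Theorem 1

**Lemma 9.** *Let $I_1,\dots,I_p$ be disjoint compact intervals in $(-\frac12,\frac12)$, let $b_1,\dots,b_p\in(-\frac12,\frac12)$, and let $G\ge2p+1$. There is a word of $G$ hard instructions that, for every $j$ and every $\kappa>0$, sends $\rho(I_j)$ to $\rho([b_j-\kappa,b_j+\kappa])$.*

*Proof.* Order the intervals increasingly. Choose $v_j<\frac12$ strictly above $I_j$ and, for $j<p$, strictly below $I_{j+1}$. For $j=1,\dots,p$ in turn, apply

$$
[0,\,v_j,\,1,\,1]\quad\text{followed by}\quad[0,\,b_j,\,-1,\,0].
$$

We claim that the $j$-th pair maps $\rho(I_j)$ to $\rho(1+b_j)$ and fixes each $\rho(\ell)$ with $\ell>v_j$.

If $\ell\in I_j$, the first instruction writes and gives $(1,v_j,1)$. The second writes, since $1+b_j>\frac12>v_j$, and gives $\rho(1+b_j)$.

If $\ell>v_j$, the first instruction holds and gives $(-1,\ell,-1)$. The second holds, since $b_j-1<-\frac12<\ell$, and restores $\rho(\ell)$.

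The second case covers the later intervals and all values already moved above $\frac12$. So after the $p$ pairs, each $\rho(I_j)$ has been mapped to $\rho(1+b_j)$. Now apply $[1,-1,-1,0]$, which holds and subtracts $1$ from $\ell$. Pad to length $G$ with $[0,-1,-1,0]$, which holds and changes nothing.

All gaps met are bounded away from zero. A small shift $\nu$ therefore changes no decision, and changes the final $\ell$ by at most $G\nu$. ∎

*Proof of Theorem 1.* Apply Lemma 8, and let $H=H_s$. The $\lambda_q$ are distinct, since they lead to different cycles. Shrink $\kappa$ so that the intervals $\Lambda_q=[\lambda_q-\kappa,\lambda_q+\kappa]$ are disjoint and lie in $(0,\frac12)$. Put $C_q=\rho(\Lambda_q)$.

Property (P1) is Lemma 9 with targets $\lambda_{\varphi(q)}$. For (P3), use $[0,v,1,1]$ with $v$ strictly between $\Lambda_q$ and $\Lambda_{q'}$.

For (P2), choose disjoint compact intervals $I_{q,j}\subset(-\frac12,\frac12)$ with $a_{q,j}$ in the interior. Choose $t_0$ so that $h_{q,t}\in I_{q,\,t\bmod P_q}$ for all $q$ and $t\ge t_0$. By item 1 of Lemma 8, these values of $h$ are unaffected by shifts $\nu\le\kappa$.

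During clock steps from $C_q$ we have $\ell\le1$ and $h\ge-1$. So the instruction $[3,0,-1,0]$ writes, and produces $\rho(h_{q,t})$. Follow it by the word of Lemma 9 that takes $I_{q,j}$ to the target $\lambda_{\varphi(q,\,j\bmod N)}$. This is well defined because $N$ divides $P_q$. The total length is $L'=2+2\sum_qP_q$. ∎

## C Robustness and Proof of Theorem 2

All instructions are shifted by $\nu>0$. An *exact run* is a run of the limit cell from $\mathbf x_0=\rho(\ell_0)$ on an arbitrary word over $\mathcal I$.

Along exact runs, $m=\pm1$, $|h|\le1$, and either $h\le0$ or $h\ge2\theta$. Also $|\ell|\le B$, where $B$ is the maximum of $|\ell_0|$ and the numbers $1+|v|$ for instructions in $\mathcal I$. Each hold lowers $\ell$ by at least $\nu$. So there are at most $J=\lceil2B/\nu\rceil$ consecutive holds.

A clock write with $h\le0$ produces a peak. A clock write with $h>0$ makes $h$ negative until the next write. Hence any stretch of clock steps that lasts $2J+2$ steps reaches a peak within that time.

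### C.1 Exact Runs Avoid the Discontinuities

Let $S$ be the smallest set that contains $0$, $\pm1$ and all the $x_P$, and is closed under $h\mapsto\pm g(-h)$. It is countable and independent of $\nu$. Let $\mathcal H$ be the closure of the set of values of $h$ in exact runs. We claim that $\mathcal H\subseteq S$.

Initially, and after each hard instruction, $h\in\{0,\pm1\}$. The values of $h$ from then until the first peak arise by at most $2J+2$ applications of $h\mapsto\pm g(-h)$. They form a finite subset of $S$. The later values in a stretch of clock steps depend only on the height of that first peak. So they lie on finitely many sequences in $S$. By Lemma 7, the limit points of these sequences are also in $S$. This proves the claim.

Let $A$ be the countable additive group generated by $\ell_0$ and the unshifted parameters $s,v$ of the instructions. Trace $\ell$ back to the last write, or to the start of the run. This shows that the gap of any instruction at any exact state has the form

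$$
\bar h-h+a-j\nu,\qquad \bar h,h\in\mathcal H,\quad1\le j\le J+1,
$$

with $a$ in a finite subset of $A$. These numbers form a compact set. It omits zero unless $\nu$ belongs to the countable set

$$
\{(\bar h-h+a)/j:\ \bar h,h\in S,\ a\in A,\ j\ge1\}.
$$

Fix $\nu$ outside this set. Then all gaps at exact states have absolute value at least some $\alpha>0$.

### C.2 Perturbed Runs Stay Close

Put $\alpha'=\min(\alpha/4,\theta/2)$. A point within $\alpha'$ of an exact state takes the same decisions as that state under every instruction, namely the choice of hold or write and the value of $z$. It also satisfies

$$
|\text{gap}|\ge\alpha/2,\qquad|h-\theta|\ge\theta/2,\qquad|h|\le2,\qquad|m|\ge\tfrac12. \tag{6}
$$

An *$\epsilon$-run* starts within $\epsilon$ of $\mathbf x_0$, and after every instruction is displaced by at most $\epsilon$. We claim that, for small $\epsilon$, each $\epsilon$-run stays within $\alpha'$ of the exact run on the same word.

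Suppose this holds before time $t$. Then the two runs take the same decisions in the first $t$ steps. The following bounds hold up to time $t$, with constants independent of $t$, $\epsilon$ and the word. A tilde marks the perturbed run.

- A write resets $m$, so the error in $m$ is at most $(J+1)\epsilon$.
- Initially, and after each hard instruction, the error in $h$ is therefore $O(\epsilon)$.
- A clock step acts as $\tilde h\mapsto m'g(-\tilde h)+O(\epsilon)$, where $m'=\pm1$ is the exact new value of $m$. Since $g$ is Lipschitz, up to $2J+2$ clock steps turn an error $e$ in $h$ into an error $O(e+\epsilon)$. In particular, the error is $O(\epsilon)$ at the first peak of the exact run in each stretch.
- A complete round, of length $P\le J+2$, acts as $\tilde h\mapsto g^P(-\tilde h)+O(\epsilon)$, with $\tilde h\in[0,2]$. By admissibility, it turns an error $e$ into at most $e/2+O(\epsilon)$. So the error in $h$ is $O(\epsilon)$ at all peaks, and hence at all times.
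- A write sets $\ell$ to $h+v$, and at most $J$ holds follow. So the error in $\ell$ is $O(\epsilon)$.

Thus the error at time $t$ is at most $C\epsilon$ for a constant $C$. Fix $\epsilon>0$ with $\epsilon\le\alpha'$ and $C\epsilon\le\alpha'$. The claim follows by induction on $t$.

### C.3 The State Space

Let $Y$ be the set of all states of $\epsilon$-runs, and let $X$ be its closure. Then $X$ is compact and satisfies (6). In particular, each $F_\iota$ is continuous on $X$.

The set $Y$ is the union of the closed $\epsilon$-balls centred on $\{\mathbf x_0\}\cup\bigcup_\iota F_\iota(Y)$. Taking closures, $X$ is the union of the closed $\epsilon$-balls centred on the compact set

$$
Z=\{\mathbf x_0\}\cup\bigcup_\iota F_\iota(X).
$$

Cover $Z$ by finitely many compact subsets of diameter at most $\epsilon$. The balls centred on one such subset share a point, so their union is compact and path-connected. Hence $X$ is $\eta$-finite, and each of its components contains a ball.

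### C.4 Finite Weights

Take recurrent weights $(0,\beta,-\beta,-r)$. For an instruction $\iota$ with shifted decay $s>0$, define $u_\iota$ by $u_f=\psi^{-1}(e^{-\beta s})$, $u_i=\beta v$, and

$$
(u_z,u_o)=
\begin{cases}
(3\beta z,\ \beta(2o-1))&\text{for a hard instruction},\\
(\beta\theta,\ \mu-r/2)&\text{for the clock instruction}.
\end{cases}
$$

In the coordinates $m=c/n$ and $\ell=\beta^{-1}\log n$, the sLSTM update is exactly

$$
\begin{aligned}
\ell'&=\beta^{-1}\log\big(e^{\beta(\ell-s)}+e^{\beta(h+v)}\big),\\
m'&=p\,m+(1-p)\tanh(u_z-\beta h),\qquad p=\sigma\big(\beta(\ell-s-h-v)\big),\\
h'&=\sigma(u_o-rh)\,m'.
\end{aligned}
$$

By (6), this converges to $F_\iota$ uniformly on $X$ as $\beta\to\infty$. Fix $\beta$ so that the distance is at most $\epsilon/3$ for every $\iota$. By uniform continuity, there are disjoint closed balls $U_\iota$ around the inputs $u_\iota$ on which the distance is at most $\epsilon/2$. Let $U$ be their union.

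For $\mathbf x\in X$ and $u\in U_\iota$, the closed $\epsilon/2$-ball around the updated state lies in the closed $\epsilon$-ball around $F_\iota(\mathbf x)$. It therefore lies in $X$, in the component of $F_\iota(\mathbf x)$.

The map $(m,\ell,h)\mapsto(me^{\beta\ell},e^{\beta\ell},h)$ is a homeomorphism of $\mathbb R^3$ onto the open set $\{n>0\}$. So in the original coordinates the state space is $\eta$-finite, its components have non-empty interior, and the compact set of updated states lies in its interior. The cell is therefore strongly robust.

Start the cell at the point corresponding to $\mathbf x_0$. Each $F_\iota$ maps components of $X$ into components. By induction, the cell and the limit cell occupy the same component after every word.

If $\pi$ and $\pi'$ lead to the same component, then so do $\pi\chi$ and $\pi'\chi$. By (6), the sign of $m$ is constant on each component. Since $m=\pm1$ on exact runs, Theorem 2 follows. ∎

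## D Local Control and Proofs of the Expressivity Results

### D.1 Markers

Consider infinite inputs $w_1w_2\cdots$ over $\Sigma$, and put $w_t=\bot$ for $t\le0$, where $\bot\notin\Sigma$. An object attached to each position $t$ is *local* if, for some *radius* $W$, it is a function of $w_{[t-W+1..t+W]}$ alone.

Consecutive marked positions $a<b$ delimit the *block* $w_{[a+1..b]}$. If there is a last mark, the last block is infinite.

**Lemma 10.** *Let $L\ge2$ and $D=L!$. There is a local rule for marking positions $t\ge0$, with $0$ marked, such that every block has length at least $L$, and has period $D$ once its first $L$ letters are removed.*

*Proof.* List the words of length $D+1$ over $\Sigma$ whose first and last letters differ. At stage $0$, mark position $0$. At stage $j$, mark each $t\ge0$ such that $w_{[t+1..t+D+1]}$ is the $j$-th listed word and no mark of an earlier stage is at distance less than $L$ from $t$. There are finitely many stages, and each is local.

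Suppose two positions marked at the same stage are at distance $p$, with $0<p<L$. Then the listed word has period $p$. Since $p$ divides $D$, its first and last letters agree, a contradiction. So marks are at least $L$ apart.

If $w_{t+1}\ne w_{t+D+1}$, then some mark is at distance less than $L$ from $t$. For consecutive marks $a<b$, allowing $b=\infty$, we thus have $w_{t+1}=w_{t+D+1}$ whenever $a+L\le t\le b-L$. As $D\ge L$, the word $w_{[a+L+1..b]}$ has period $D$. ∎

### D.2 A Robust Window

**Lemma 11.** *For every $W\ge1$, there is a strongly robust $\eta$-finite recurrence $x'=ax+u$, with $0<a<1$, whose component determines the last $W$ input letters, padded with $\bot$. The same can be done with an sLSTM cell whose recurrent weights are zero.*

*Proof.* Encode $\bot$ by $0$ and the letters by $1,\dots,b$. Put $a=1/(4b+4)$ and $\zeta=a^{W-1}$. For $\mathbf d=(d_0,\dots,d_{W-1})\in[0..b]^W$, take the closed interval with centre $\sum_id_ia^i$ and radius $\zeta/3$. The centres are distinct integer multiples of $\zeta$, so the intervals are disjoint. Let $X_1$ be their union, and start at $0$.

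Let the input space consist of the closed intervals of radius $\zeta/24$ around $1,\dots,b$. Suppose $x$ is in the interval of $\mathbf d$, and $u$ is in the interval of the letter $e$. The distance from $ax+u$ to the centre for $(e,d_0,\dots,d_{W-2})$ is at most

$$
a\zeta/3+ab\zeta+\zeta/24\ \le\ \zeta/4+\zeta/24\ =\ \zeta/3-\zeta/24.
$$

This proves the first claim.

For the second, choose the input for the letter $e$ so that

$$
c'=ac+(1-a)ae,\qquad n'=an+1-a,\qquad h'=c'/(2n').
$$

This is possible because $0<ae<1$. Take the state space $a(1-a)X_1\times[\frac12,\frac32]\times[-1,1]$. The coordinate $c$ follows a rescaled copy of the first recurrence. Also $|n'-1|\le a/2$ and $|h'|\le\frac14$. So all updated states lie in the interior. By compactness, this persists when each input is replaced by a small closed ball. ∎

### D.3 Proof of Theorem 3

Let the automaton have state set $Q$ with $|Q|=k$, and write $q_t=\delta(q_0,w_{[1..t]})$. Put

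$$
L=2k+1,\qquad D=L!,\qquad N=D\cdot k!.
$$

Apply Theorem 1 to $Q$ and $N$, obtaining $H$, $C_q$, $t_0$ and $L'$. Put $M=L+t_0+L'+kD$. Mark the input by Lemma 10.

*Periodic words.* Let $e\in\Sigma^D$. A word $y$ of period $D$ that ends in $e$ has the form $e'e^j$, where $e'$ is the suffix of $e$ of length $|y|\bmod D$. For $j\ge k$, the action of $e^j$ on $Q$ depends only on $j\bmod k!$. So there is a map $\varphi_e:Q\times\mathbb Z_N\to Q$ with

$$
\delta(q,y)=\varphi_e\big(q,\ (|y|-L')\bmod N\big)
$$

for all such $y$ with $|y|\ge kD$. Let $\pi_e$ be the word given by (P2) for $\varphi_e$.

*Instructions for a block.* Fix one word in (P1) for each map and each length. Assign to every block an instruction word of the same length, as follows.

- A block of length $G\le M$ gets the (P1) word of length $G$ for its action on $Q$.
- A block of finite length $G>M$ gets the (P1) word of length $L$ for the action of its first $L$ letters, followed by $H^{G-L-L'}\pi_e$. Here $e$ consists of the last $D$ letters of the block.
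- An infinite block gets the (P1) word of length $L$ for its first $L$ letters, followed by $H$ forever.

By (P1), (P2) and the choice of $M$, the word assigned to a finite block $y$ sends each $C_q$ to $C_{\delta(q,y)}$.

Let $\iota_t$ be the instruction assigned to position $t\ge1$. It is local. Indeed, the marks within distance $M$ of $t$ show whether its block has length at most $M$. If it does not, they show whether $t$ is among the first $L$ or the last $L'$ positions of the block. In each case, nearby marks and letters determine the instruction.

*Completions.* For $t\ge0$, let $b$ be the first mark at or after $t$, or $\infty$ if there is none. Put $t'=\min(b,t+M)$. We define a word $\chi_t$ such that

$$
\iota_1\cdots\iota_t\,\chi_t\quad\text{sends}\quad C_{q_0}\quad\text{to}\quad C_{q_{t'}}. \tag{7}
$$

If $t'=b$, take $\chi_t=\iota_{t+1}\cdots\iota_b$.

Otherwise, truncate the block containing $t$ at position $t'$. The truncated block has length greater than $M$, and has period $D$ after its first $L$ letters. The word assigned to it by the second rule agrees with the actual instructions up to position $t$, because $t'-t=M\ge L'$. Let $\chi_t$ be the rest of that word. Then (7) holds in this case too.

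Both $\chi_t$ and $t'-t$ are local.

*Real-time operation.* Let $W\ge M$ be a common radius for $\iota_t$, $\chi_t$ and $t'-t$. Start the limit cell at some $\mathbf x_0\in C_{q_0}$. During the first $W$ steps, feed it the (P1) word of length $W$ for the identity map. At each later time $T$, feed it $\iota_{T-W}$.

The instruction at time $T$ is then a function of the *window* $w_{[T-2W+1..T]}$. For $T\le W$, this holds because the padding reveals $T$.

Let $\mathcal I$ consist of $H$, the instructions of the finitely many hard words used above, and one (P3) instruction for each pair of states. Choose $\nu>0$ small enough for all these uses of (P1)–(P3), and outside the exceptional set of Theorem 2. Let $D_2$ be the cell given by that theorem. Let $D_1$ be the linear recurrence of Lemma 11 for windows of length $2W$.

On each interval of $X_1$, let the connection function equal $u_\iota$, where $\iota$ is the instruction for that window. Use any instruction of $\mathcal I$ for windows that never occur. Interpolate linearly between the intervals. This is a continuous piecewise linear function of one variable, hence a ReLU network with one hidden layer.

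*Decoding.* Suppose two input words lead the cascade to the same component. They have the same window. If either has length less than $W$, they are equal.

Otherwise, extend both arbitrarily to infinite inputs. For each word, let $t$ be its length minus $W$. The common window gives both words the same completion $\chi_t$, the same offset $t'-t\le W$, and the same letters from position $t'+1$ to the end of the word.

By (7), the completion takes the two states of the limit cell into $C_q$ and $C_{q'}$, where $q,q'$ are the automaton states of the two words at their respective positions $t'$. If $q\ne q'$, appending the (P3) instruction would give different values of $m$. This contradicts Theorem 2, because $D_2$ is in the same component for both words. So $q=q'$.

The two words therefore end in the same automaton state. They also have the same last letter. Hence the required output is a function of the component of the cascade.

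Assign to each component the one-hot vector of that output, arbitrarily on components that are never reached. This is a continuous function on a compact set. ReLU networks with one hidden layer approximate such functions uniformly [Leshno et al., 1993]. Take an approximation with error below $\frac13$ as the output function, and decode by the largest coordinate. This decoder is continuous on the image of the output function. ∎

### D.4 Proofs of Corollary 4 and Proposition 5

*Proof of Corollary 4.* Necessity is Fact 1. For sufficiency, repeat the proof of Theorem 3 with the sLSTM version of Lemma 11 as $D_1$, letting the connection function read $c$. The floating-point statement follows from Fact 2. ∎

*Proof of Proposition 5.* Every definite function is implemented by the recurrence of Lemma 11, with an output function that is constant on components.

Conversely, let the canonical semiautomaton of a cascade of robust $\eta$-finite LRDs have $p$ states. Suppose a word of length $p^2$ fails to merge two states. Then some ordered pair of distinct states occurs twice along the two runs. Repeating the intervening factor forever gives two runs that never share a component, which contradicts Fact 3. So the last $p^2$ letters determine the component, and hence the output. ∎
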